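# The Learning Curve of Gaussian Latent Factor Models and Where the Blessing of Dimensionality Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

Ver Steeg and Galstyan used Fano's inequality to bound from below the number of samples needed to recover a Gaussian model in which each of $m$ latent factors drives $k=p/m$ observed variables. For fixed signal-to-noise ratio and $m\to\infty$, we determine the largest fraction of this structure that can be recovered. The formula is accurate to $o(1)$, uniformly in $k$ and in the number of samples. The fraction rises from zero to one in a window of width of order $\sqrt{\log m}$ around the Fano bound. This gives lower and upper bounds on the sample complexity of partial recovery that agree through the second-order term. The shape of the curve changes at $k\asymp\sqrt{\log m}\,\log\log m$. Below this scale, a group is recovered whole or not at all. At this scale, only a core of each group can be recovered. Above it, not observing the factors costs nothing to second order, and a search whose running time is linear in $p$ is optimal.

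## 1 Introduction

When many variables are driven by the same hidden factors, measuring more of them should help to reveal those factors. Ver Steeg and Galstyan [11, Thm. 2.1] supported this idea with a lower bound on sample complexity that decreases with the number of variables, $p$. They left open whether any method attains it. A lower bound alone cannot say how much extra variables help, or when they stop helping.

We answer these questions for the fraction of variables that are grouped correctly.

1. **A stronger lower bound.** We bound the accuracy of every estimator at every sample size. Slightly below the Fano bound, no positive fraction of the structure can be recovered.
2. **A matching upper bound.** This accuracy is attained for every group size, from $k=2$ to $k$ growing arbitrarily fast. The closest earlier results [9, 14, 15] locate first-order thresholds in related models and do not describe the transition itself.
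3. **A saturation point.** To second order, the sample complexity reaches its value for observed factors if and only if $k\gg\sqrt{\log m}\log\log m$.

## 2 The sample complexity of partial structure recovery

Logarithms are natural, $N$ is a standard normal variable, and $\Phi$ is its distribution function. We collect the $n$ samples of variable $i$ in a vector $X_i\in\mathbb R^n$. The signal-to-noise ratio $s>0$ is fixed and known, and implicit constants may depend on it.

**Definition (NGLF model [11]).** Let $p=mk$ with $k\ge2$. The structure $\theta=\{G_1,\dots,G_m\}$ is uniform among the $M=p!/(k!^m m!)$ partitions of $\{1,\dots,p\}$ into groups of size $k$. The non-overlapping Gaussian latent factor model is
$$X_i=\sqrt s\,Z_j+\xi_i\qquad(i\in G_j),$$
where all $Z_j$ and $\xi_i$ are independent $\mathcal N(0,I_n)$ vectors.

The bound of [11] states that recovering $\theta$ with error probability $\epsilon$ requires
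$$n\ge\frac{2((1-\epsilon)\log M-1)}{(p-1)\log\left(1+s\frac{p-k}{p-1}\right)-(m-1)\log(1+ks)}.\tag{1}$$

An estimator, possibly randomized, returns a partition $\hat\theta=\{\hat G_1,\dots,\hat G_m\}$ into groups of size $k$. Its accuracy is
$$\operatorname{acc}(\hat\theta)=\frac1{p-m}\max_{\pi\in S_m}\sum_{j=1}^m\big(|G_j\cap\hat G_{\pi(j)}|-1\big)_+ .$$
We discount one variable per group because any partition can match that many. Accuracy one means exact recovery.

Set
$$\rho=\frac s{1+s},\qquad C=\tfrac12\log(1+s),\qquad V=\rho-\frac{\rho^2}2,\qquad h(b)=\tfrac12\log\frac{1+bs}{1+s},$$
$$J_k=C-\frac{h(k)}{k-1},\qquad n_0=\frac{\log m}{J_k}.$$
Here $C$ and $V$ are the capacity and dispersion of the Gaussian channel [8], and $(k-1)J_k$ is the total correlation of one group in one sample. Concavity of $h$ gives $0<J_2\le J_k<C$.

The learning curve depends on three numbers,
$$u=\frac{nJ_k-\log m}{\sqrt n},\qquad g=\frac{\sqrt n\,h(k)}{k-1},\qquad \sigma^2=\frac{\rho^2k}{2(k-1)}.$$
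With $\Psi(t)=\mathbb E(t+\sqrt V N)_+$, define
$$A(u,g,\sigma)=\mathbb E\Big[\Phi\big(T/\sqrt V\big)\,\mathbf 1\{\Psi(T)>g\}\Big],\qquad T\sim\mathcal N(u+g,\sigma^2).\tag{2}$$

**Theorem 2.1 (Learning curve).** *Let $m\to\infty$, and let $k\ge2$ and $n\ge1$ depend on $m$ in any way. Write $A=A(u,g,\sigma)$.*

*(a) For every sequence of estimators and every $\eta>0$, $\;\mathbb P(\operatorname{acc}(\hat\theta)>A+\eta)\to0$.*

*(b) An estimator that maximizes expected accuracy satisfies $\operatorname{acc}(\hat\theta)-A\to0$ in probability.*

The proof is in Sec. A.1. For large $k$, the formula has the following informal reading. Naming a variable's parent takes $\log m$ nats. The evidence a variable carries about its parent exceeds this by about $\sqrt n\,(T+\sqrt VN)$, where $T$ is shared by siblings and $N$ is not. Locating an unobserved factor costs a further $g\sqrt n$ nats per child, and only children with a positive excess can pay. So a group is found when $\Psi(T)>g$, and then a fraction $\Phi(T/\sqrt V)$ of it is placed correctly.

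**Asymptotics.** The next statement, proved in Appendix B, compares Thm. 2.1 with Eq. 1.

**Corollary 2.2.** *As $m\to\infty$, uniformly in $k$, the right side of Eq. 1 equals $(1-\epsilon)n_0+O(1)$. Moreover:*

- *If $(n-n_0)/\sqrt{n_0}\to-\infty$, the accuracy of every estimator tends to zero in probability.*
- *If $(n-n_0)/\sqrt{n_0}$ is bounded above, the probability of exact recovery tends to zero.*
- *If $(n-n_0)/\sqrt{n_0}\to+\infty$, the optimal accuracy tends to one in probability.*

Thus the factor $1-\epsilon$ can be removed from the lower bound, and $n_0$ is the threshold between recovering almost nothing and almost everything.

Call a sequence of parameters with $m\to\infty$ **critical** if $u\to u_\infty\in\mathbb R$, $g\to g_\infty\in[0,\infty]$, and $k$ is constant or tends to infinity. Along such a sequence,
$$n\asymp\log m,\qquad g\asymp\frac{\sqrt n\log k}{k}.\tag{3}$$
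Most of the work concerns critical sequences.

## 3 Recoverable structure via a single-group optimization

Let $Q$ be the density of $\mathcal N(0,(1+s)I_n)$, the marginal law of each $X_i$. For a nonempty set $B$ of variables, let $P_B$ be the joint density they would have if they shared a parent. Define
$$L_B=\frac{P_B(X_B)}{\prod_{i\in B}Q(X_i)},\qquad f(B)=\log L_B-(|B|-1)\log p.$$
Singletons have $f=0$. For a partition $\Pi$ of any set of variables, write $L_\Pi=\prod_{B\in\Pi}L_B$ and $F(\Pi)=\sum_{B\in\Pi}f(B)$. Let $F^*(G)$ be the maximum of $F$ over partitions of $G$.

Draw $\theta'$ from the posterior given $X$, conditionally independently of $(\theta,Z)$. Let $\theta\wedge\theta'$ consist of the nonempty intersections of their groups. The next theorem says that $\theta\wedge\theta'$ nearly maximizes $F$ within the true groups.

**Theorem 3.1 (Posterior localization).** *For all $m,k,n,s$ and $\omega\ge1$, with probability at least $1-\omega^{-1}-2e^{-p/2}$,*
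$$0\le\sum_{j=1}^mF^*(G_j)-F(\theta\wedge\theta')\le p(4+2\log k)+m\log\omega .$$

The proof is in Sec. A.2. It remains to describe the near-maximizers in one group.

Let $\operatorname{pairs}(K)$ be the set of ordered pairs of distinct elements of $K$, and let $\operatorname{pairs}(\Pi)=\bigcup_{B\in\Pi}\operatorname{pairs}(B)$. Put $\operatorname{mis}(\Pi,K)=|\operatorname{pairs}(\Pi)\,\triangle\,\operatorname{pairs}(K)|$.

**Theorem 3.2 (The core of a group).** *Along a critical sequence with $g_\infty>0$, each true group $G$ has a possibly empty subset $K$, determined by its variables and its factor, with the following properties.*

*(i) $\mathbb E(|K|-1)_+/(k-1)=A+o(1)$.*

*(ii) For every deterministic $\varepsilon\to0$, the largest value of $\operatorname{mis}(\Pi,K)$ over partitions $\Pi$ of $G$ with $F(\Pi)\ge F^*(G)-\varepsilon k\sqrt n$ is $o_P(k^2)$.*

The proof, in Sec. A.3, constructs $K$ explicitly.

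## 4 Learning the structure

**Small and intermediate groups.** Together, Thms. 3.1 and 3.2 show that the cores can be recovered and that essentially nothing else can.

**Theorem 4.1.** *Along a critical sequence with $g_\infty>0$, every estimator has accuracy at most $A+o_P(1)$, and a posterior draw has accuracy $A+o_P(1)$.*

**Large groups.** When $g\to0$ we search for the factors directly. The information density of a variable $x$ and a candidate factor $z$ is
$$\iota(x;z)=\log\frac{\mathcal N(x;\sqrt s z,I_n)}{Q(x)}=nC-\frac{|x-\sqrt sz|^2}2+\frac{|x|^2}{2(1+s)}.$$
Set $w=\sqrt{ng}+n^{1/4}$ and $r_0=\sqrt n/(5(1+s))$.

> **Algorithm 1**
>
> **Data:** $X_1,\dots,X_p\in\mathbb R^n$. **Result:** a partition into $m$ groups of size $k$.
>
> 1. For each point $z$ of the grid $n^{-1/2}\mathbb Z^n$ with $|z|\le2\sqrt n$, form
> $$S(z)=\{i:\ \iota(X_i;z)\ge\log m+w,\ \ |X_i-\sqrt sz|^2\le n+n^{2/3}\}.$$
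> 2. Repeat $m$ times, or until no points remain: select a remaining $z$ with the largest $|S(z)|$, then delete all grid points within distance $2r_0$ of it.
> 3. From each selected set, remove the variables that occur in an earlier selected set. Cut each set down to at most $k$ variables.
> 4. Use the leftover variables to complete the partition.

**Theorem 4.2.** *Along a critical sequence with $g_\infty=0$, every estimator has accuracy at most $A+o_P(1)$, even if it is given the factors $Z_1,\dots,Z_m$ in random order. Algorithm 1 has accuracy $A+o_P(1)$.*

The proofs are in Secs. A.4 and A.5.

**Complexity.** The grid has at most $(4n+1)^n$ points, so Algorithm 1 takes $p\cdot m^{O(\log\log m)}$ arithmetic operations. We do not claim that the posterior draw in Thm. 4.1 can be computed efficiently.

## 5 Results on the blessing of dimensionality

Fix $\alpha\in(0,1)$, and let $n^*(\alpha)$ be the least $n$ at which expected accuracy $\alpha$ is achievable. Put $g_0=\sqrt{n_0}\,h(k)/(k-1)$ and $\ell=\sqrt{\log m}\,\log\log m$.

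**Corollary 5.1 (Second-order sample complexity).** *Let $u_\alpha$ be the unique solution of $A(u_\alpha,g_0,\sigma)=\alpha$. Uniformly in $k\ge2$,*
$$n^*(\alpha)=n_0+\frac{u_\alpha}{J_k}\sqrt{n_0}+o(\sqrt{\log m}).$$

*(a) If $k/\ell\to0$, then $u_\alpha=\rho\sqrt{\dfrac{k}{2(k-1)}}\;\Phi^{-1}(\alpha)+o(1)$.*

*(b) If $k/\ell\to\infty$, then $n^*(\alpha)=n_\infty(\alpha)+o(\sqrt{\log m})$, where*
$$n_\infty(\alpha)=\frac{\log m}C+\sqrt{\frac{\rho\log m}{C^3}}\;\Phi^{-1}(\alpha).$$
*The same expansion holds when the factors are observed.*

*(c) If $k=O(\ell)$, then $\liminf\,(n^*(\alpha)-n_\infty(\alpha))/\sqrt{\log m}>0$.*

The proof is in Appendix B. So the blessing of dimensionality is real for partial recovery: the leading term falls from $\log m/J_2$ to $\log m/C$ as variables are added. It is exhausted early. Once $p\gg m\ell$, further variables change neither of the first two terms.

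## 6 Related work

The model and Eq. 1 are due to Ver Steeg and Galstyan [11]. The later version [12] keeps the lower bound and adds empirical evidence. Rates up to constants are known for variable clustering [1] and for Gaussian mixtures with many components [5]. Chen and Yang [3] give a sharp exact recovery threshold for mixtures in terms of the separation of the centers. Lesieur et al. [7] study optimal accuracy by statistical physics methods when the dimension is proportional to the number of points.

The closest result for small groups is by Wang and Hu [14], following work on Gaussian matching [4, 15]. In their model the variables arrive sorted into $k$ views, with one child of each factor per view. For equal correlations their first-order threshold is $nJ_k=\log m$, and they prove an all-or-nothing transition for fixed $k$. Their statements require a fixed multiplicative margin. Outside the weak-correlation regime, their upper bound extends to $k\log k=o(\log m)$.

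The closest result for large groups is by Romanov, Bendory and Ordentlich [9]. They show that the difficulty of estimating random spherical mixture centers changes at $nC=\log m$, also with a fixed margin. What is new here is the curve inside the transition, its validity for all $k$, and the intermediate regime of partial cores.

Several ingredients are borrowed. The first-moment calculation for a set that mixes several groups follows the partition tests of [14]. The objective $F$ is a sample version of the one in info-clustering [2]. Comparing the truth with a posterior draw is standard [16]. Searching and pruning a net of candidate centers appears in [9]. The converse in Thm. 4.2 adapts the change of measure used in channel coding [8, 13], and $\rho$ in Corollary 5.1(b) is the known dispersion of i.i.d. Gaussian codebooks [10].

## 7 Conclusion

The Fano bound for NGLF models marks a transition in partial recovery, and Eq. 2 gives the whole transition for every number of variables. The analysis assumes a fixed, known signal-to-noise ratio and $m\to\infty$, and it gives no convergence rate. It strengthens Eq. 1 for exact recovery but does not locate the exact recovery threshold. We do not know whether the whole curve can be attained in polynomial time.

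## A Proofs

We write "whp" for "with probability tending to one." We use the chi-square bound [6, Lemma 1]
$$\mathbb P\big(|\chi_n^2-n|\ge2\sqrt{nx}+2x\big)\le2e^{-x}\qquad(x>0).\tag{4}$$

### A.1 Proof of Thm. 2.1

We deduce the theorem from Thms. 4.1 and 4.2, which are proved below.

**Properties of $A$.** The function $\Psi$ is a continuous increasing bijection from $\mathbb R$ to $(0,\infty)$, and $\Psi(t)-t\to0$ as $t\to\infty$. Writing $T=u+g+\sigma N$, the event in Eq. 2 is $\{u+\sigma N>\Psi^{-1}(g)-g\}$. By dominated convergence, $A$ extends continuously to $\mathbb R\times[0,\infty]\times[\rho/\sqrt2,\rho]$, with
$$A(u,\infty,\sigma)=\Phi(u/\sigma),\qquad A(u,0,\sigma)=\Phi\big(u/\sqrt{V+\sigma^2}\big).\tag{5}$$
The integrand in Eq. 2 is nondecreasing and nonconstant in $T$. Hence $A$ is strictly increasing in $u$, with limits $0$ and $1$. By Dini's theorem these limits are uniform in $(g,\sigma)$.

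**Bounded $u$.** Every subsequence has a critical subsequence. Thms. 4.1 and 4.2 therefore give (a), and show that the optimal expected accuracy is $A+o(1)$. A bounded variable that is at most $A+o_P(1)$ and has mean $A+o(1)$ equals $A+o_P(1)$. This gives (b).

**Unbounded $u$.** Passing to subsequences, it remains to treat $u\to\pm\infty$. The optimal expected accuracy is nondecreasing in $n$, since samples can be discarded. Also, $u$ is increasing in $n$.

For fixed $v\in\mathbb R$, the sample size $n'=\lceil n_0+v\sqrt{n_0}/J_k\rceil$ has $u$-value tending to $v$. Compare $n$ with $n'$, apply the bounded case, and let $v\to\pm\infty$. The optimal expected accuracy tends to $1$ if $u\to+\infty$ and to $0$ if $u\to-\infty$. The same holds for $A$, so both claims follow. ∎

### A.2 Proof of Thm. 3.1

Write $F^*=\sum_jF^*(G_j)$. The left inequality holds because $\theta\wedge\theta'$ refines $\theta$.

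Let $\Lambda=M^{-1}\sum_\vartheta L_\vartheta$, where $\vartheta$ ranges over partitions into groups of size $k$. Then $\Lambda$ is the density of $X$ relative to $Q^{\otimes p}$, and the posterior probability of $\vartheta$ is $L_\vartheta/(M\Lambda)$.

**The denominator.** For every partition $\Pi$ of all the variables, $\mathbb E[L_\Pi/\Lambda]=1$. A partition is determined by saying, for each $i$, either that $i$ is the least element of its block or which element precedes it there. Therefore
$$\mathbb E\sum_\Pi\frac{e^{F(\Pi)}}\Lambda=\sum_\Pi p^{-(p-|\Pi|)}\le\prod_{i=1}^p\Big(1+\frac{i-1}p\Big)\le e^{p/2}.$$
By Markov's inequality, $\Lambda\ge e^{F^*-p}$ except with probability $e^{-p/2}$.

**The numerator.** Condition on $\theta$. For a set $S$ of size $k$, let $S\wedge\theta$ be its partition into its $r(S)$ nonempty intersections with true groups. Put
$$v(S)=L_Se^{-F(S\wedge\theta)}=p^{k-r(S)}\frac{L_S}{L_{S\wedge\theta}},\qquad W=\sum_{|S|=k}v(S).$$
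Different groups are independent, so $X_S$ has density $L_{S\wedge\theta}$ relative to $Q^{\otimes k}$. Hence $\mathbb Ev(S)=p^{k-r(S)}$.

For $r\le k$, at most $\binom mr\binom{rk}k\le m^r(ek)^k/r!$ sets have $r(S)=r$. Thus
$$\mathbb EW\le(ekp)^k\sum_{r\ge1}\frac{k^{-r}}{r!}\le(ekp)^k,$$
and $W\le\omega(ekp)^k$ except with probability $1/\omega$. Moreover,
$$\sum_\vartheta L_\vartheta e^{-F(\theta\wedge\vartheta)}=\sum_\vartheta\prod_{S\in\vartheta}v(S)\le\frac{W^m}{m!},\qquad m!\,M=\frac{p!}{k!^m}\ge\Big(\frac p{ek}\Big)^p .$$

When the bounds on $\Lambda$ and $W$ both hold,
$$\mathbb E\big[e^{F^*-F(\theta\wedge\theta')}\mid X,\theta\big]\le\frac{e^pW^m}{m!\,M}\le e^p\omega^m(ek)^{2p}.$$
One more application of Markov's inequality, with failure probability $e^{-p}$, gives the claim. ∎

### A.3 Proof of Thm. 3.2

By Eq. 3, $k=O(\sqrt n\log n)$, so eventually $k\le n$. Let $Z$ be the factor of $G$.

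Call $\Pi$ *near-optimal* if $F(\Pi)\ge F^*(G)-\varepsilon k\sqrt n$. Any block can be broken into singletons, so
$$f(B)\ge-\varepsilon k\sqrt n\quad\text{for every block $B$ of a near-optimal partition.}\tag{6}$$
All error terms below are uniform over the blocks and partitions considered.

**An identity for $f$.** Expanding the information density gives
$$\zeta_i:=\frac{\iota(X_i;Z)-nC}{\sqrt n}=\frac{\frac\rho2(|Z|^2-|\xi_i|^2)+\sqrt{\rho(1-\rho)}\,Z\cdot\xi_i}{\sqrt n}.\tag{7}$$
This variable has mean zero and variance $\rho$.

Let $B\subseteq G$ have size $b$. Given $X_B$, the factor $Z$ is Gaussian with covariance $I_n/(1+bs)$. So $\chi_B=(1+bs)|Z-\mathbb E[Z\mid X_B]|^2$ has the $\chi^2_n$ law. Bayes' rule gives
$$\log L_B=\sum_{i\in B}\iota(X_i;Z)-\frac n2\log(1+bs)+\frac{\chi_B-|Z|^2}2 .$$
Equivalently,
$$\frac{f(B)}{\sqrt n}=\sum_{i\in B}\zeta_i+(b-1)\Big(u-\frac{\log k}{\sqrt n}\Big)-g(k-1)\varphi(b)+e_B,\tag{8}$$
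where
$$\varphi(b)=\frac{h(b)}{h(k)}-\frac{b-1}{k-1},\qquad e_B=\frac{\chi_B-|Z|^2}{2\sqrt n}.$$
The function $\varphi$ is strictly concave on $[1,k]$ and vanishes at both ends.

**Case 1: $k$ is constant.** Here $g\to\infty$, while every $\zeta_i$ and $e_B$ is $O_P(1)$. By Eq. 8, $f(B)/\sqrt n\to-\infty$ in probability when $1<b<k$. By Eq. 6, whp only $\{G\}$ and the partition into singletons can be near-optimal.

Let $\Sigma$ be the correlation matrix of one sample of the group. Then $\log L_G$ is a sum of $n$ independent copies of
$$-\tfrac12\log\det\Sigma+\tfrac12x^\top(I-\Sigma^{-1})x,\qquad x\sim\mathcal N(0,\Sigma).$$
Each has mean $(k-1)J_k$ and variance $\frac12\operatorname{tr}[(\Sigma-I)^2]=k(k-1)\rho^2/2$. Hence
$$\frac{f(G)}{(k-1)\sqrt n}\Rightarrow\mathcal N(u_\infty,\sigma^2).$$
Take $K=G$ if $f(G)>0$, and $K=\emptyset$ otherwise. Claim (i) follows from Eq. 5. Claim (ii) follows because the limit has no atom at zero.

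**Estimates for $k\to\infty$.** Let $U=\rho(|Z|^2-n)/(2\sqrt n)$, so that $U\Rightarrow\mathcal N(0,\rho^2/2)$. Given $Z$, the variables $\zeta_i-U$ are i.i.d. and centered. By rotation invariance, they have the law of
$$\frac{\rho(n-|\xi|^2)}{2\sqrt n}+\sqrt{\rho(1-\rho)|Z|^2/n}\;\xi^{(1)},$$
where $\xi^{(1)}$ is the first coordinate of $\xi\sim\mathcal N(0,I_n)$.

As $|Z|^2/n\to1$, this law converges to $\mathcal N(0,V)$ with bounded second moment. The convergence therefore holds in both the Kolmogorov and the 1-Wasserstein distance. For bounded deterministic $c$, Chebyshev's inequality conditional on $Z$ gives
$$\begin{aligned}
\frac1k\sum_{i\in G}\mathbf 1\{\zeta_i+c>0\}&=\Phi\big((U+c)/\sqrt V\big)+o_P(1),\\
\frac1k\sum_{i\in G}(\zeta_i+c)_+&=\Psi(U+c)+o_P(1),\\
\frac1k\sum_{i\in G}\zeta_i&=U+o_P(1).
\end{aligned}\tag{9}$$
Markov's inequality also gives $\sum_{i\in G}\zeta_i^2=O_P(k)$.

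Apply Eq. 4 to each $\chi_B$ with $x=3b\log k$, and to $|Z|^2$ with $x=\log k$. There are at most $k^b$ sets of size $b$. So whp, simultaneously for all $B$,
$$|e_B|=O\big(\sqrt{b\log k}+b\log k/\sqrt n\big).\tag{10}$$
We work on this event. For singletons, Eq. 8 reads $\zeta_i=-e_{\{i\}}$, so $\max_i|\zeta_i|=O(\sqrt{\log k})$.

Call a block *small* if $b<k^{1/3}$ and *large* otherwise. For a small block with $b\ge2$ and some constant $c_1>0$,
$$\frac{g(k-1)\varphi(b)}{b-1}=\sqrt n\Big(\frac{h(b)}{b-1}-\frac{h(k)}{k-1}\Big)\ge c_1\sqrt n\,k^{-1/3}\ge c_1n^{1/6}.$$
The other terms of Eq. 8 are $O(b\sqrt{\log n})$. Thus all small blocks have $f\le0$. The small blocks of a partition also hold at most $k^{4/3}=o(k^2)$ pairs in total.

For large blocks, Eqs. 8 and 10 give
$$\frac{f(B)}{\sqrt n}=\sum_{i\in B}(\zeta_i+u)-g(k-1)\varphi(b)+o(b).\tag{11}$$

**Case 2: $k\to\infty$ and $g_\infty=\infty$.** Since $\varphi(k^{1/3})\to1/3$, concavity gives $(k-1)\varphi(b)\ge(k-b)/4$ for large blocks. By Eqs. 6 and 11, a large block of a near-optimal $\Pi$ satisfies
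$$g(k-b)/4\le\sum_{i\in G}|\zeta_i+u|+o(k)=O_P(k).$$
So $b=k-o_P(k)$, and whp $\Pi$ has at most one large block.

- If it has none, then $F(\Pi)\le0$. Near-optimality forces $f(G)\le\varepsilon k\sqrt n$.
- If it has one, say $B$, then Eq. 11 and Cauchy–Schwarz on $G\setminus B$ give $f(B)\le f(G)+o_P(k\sqrt n)$. Eq. 6 forces $f(G)\ge-o_P(k\sqrt n)$.

By Eqs. 9 and 11, $f(G)/(k\sqrt n)\Rightarrow\mathcal N(u_\infty,\rho^2/2)$. So whp the sign of $f(G)$ decides which alternative holds, for all near-optimal partitions at once. The choice of $K$ from Case 1 again satisfies (i) and (ii).

**Case 3: $0<g_\infty<\infty$.** Here $k\to\infty$ by Eq. 3. Put
$$y_i=\zeta_i+u+g,\qquad H=\{i\in G:y_i>0\},\qquad Y=\frac1k\sum_{i\in G}(y_i)_+,\qquad T_n=U+u+g.$$
Take $K=H$ if $Y>g$, and $K=\emptyset$ otherwise. By Eq. 9,
$$|H|/k=\Phi(T_n/\sqrt V)+o_P(1),\qquad Y=\Psi(T_n)+o_P(1).$$
Also $T_n\Rightarrow\mathcal N(u_\infty+g_\infty,\rho^2/2)$, so the limit law of $Y-g$ has no atoms. Since $\sigma^2\to\rho^2/2$, this proves (i).

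For large blocks, Eq. 11 becomes
$$\frac{f(B)}{\sqrt n}=\sum_{i\in B}y_i-gk\frac{h(b)}{h(k)}+o(b).\tag{12}$$
Because $0\le h(k)-h(b)\le\frac12\log(k/b)$, we have $h(b)/h(k)=1-o_P(1)$ whenever $k/b=O_P(1)$. This applies to $H$. Comparing with $H$ plus singletons, and with all singletons, gives
$$\frac{F^*(G)}{k\sqrt n}\ge(Y-g)_+-o_P(1).\tag{13}$$

Let $\Pi$ be near-optimal, with $r$ large blocks whose union is $R$. A large block has $h(b)/h(k)\ge1/3-o(1)$. By Eqs. 6 and 12, it therefore satisfies $\sum_{i\in B}y_i\ge gk/4$. Cauchy–Schwarz gives
$$\frac kb\le\frac{16}{g^2k}\sum_{i\in G}y_i^2=O_P(1).$$
Hence $r=O_P(1)$, and $h(b)/h(k)=1-o_P(1)$ for every large block. Summing Eq. 12 and dropping the small blocks,
$$\frac{F(\Pi)}{k\sqrt n}\le Y-\frac1k\sum_{i\in R\triangle H}|y_i|-rg+o_P(1).\tag{14}$$

If $r=0$, then $F(\Pi)\le0$, and Eq. 13 gives $Y\le g+o_P(1)$. If $r\ge1$, Eqs. 13 and 14 give
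$$(r-1)g+(g-Y)_++\frac1k\sum_{i\in R\triangle H}|y_i|=o_P(1).$$
So whp every near-optimal partition has $r=0$ when $Y<g$, and $r=1$ when $Y>g$. In the latter case, for each fixed $\delta>0$, Eq. 9 gives
$$|R\triangle H|\le\#\{i:|y_i|\le\delta\}+\delta^{-1}\sum_{i\in R\triangle H}|y_i|\le k\,(O(\delta)+o_P(1)).$$
Thus $|R\triangle K|=o_P(k)$, which proves (ii). ∎

### A.4 Proof of Thm. 4.1

Let $K_j$ be the core of $G_j$, and put $\kappa_j=(|K_j|-1)_+$. The $\kappa_j$ are i.i.d., so Thm. 3.2(i) and Chebyshev's inequality give
$$\frac1{p-m}\sum_j\kappa_j=A+o_P(1).\tag{15}$$

Let $\Pi_j$ be the partition of $G_j$ induced by $\theta'$, and put $\nu_j=\operatorname{mis}(\Pi_j,K_j)\le k^2$. Apply Thm. 3.1 with $\omega=n$. Whp the nonnegative deficits $F^*(G_j)-F(\Pi_j)$ sum to at most $4p\log n$.

With $\varepsilon=(4\log n/\sqrt n)^{1/2}$, at most $\varepsilon m$ deficits then exceed $\varepsilon k\sqrt n$. Thm. 3.2(ii) and bounded convergence give
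$$\mathbb E\sum_j\nu_j=o(pk).\tag{16}$$

**No estimator does better.** Let $D=\operatorname{pairs}(\theta)\setminus\bigcup_j\operatorname{pairs}(K_j)$, and let $q_e=\mathbb P(e\in D\mid X)$ for each ordered pair $e$. Since $D\subseteq\operatorname{pairs}(\theta)$, we have $q_e\le\mathbb P(e\in\operatorname{pairs}(\theta')\mid X)$. Conditional independence and Eq. 16 yield
$$\mathbb E\sum_eq_e^2\le\mathbb E|D\cap\operatorname{pairs}(\theta')|=o(pk).$$
Any estimate contains $p(k-1)$ pairs. By Cauchy–Schwarz,
$$\mathbb E|D\cap\operatorname{pairs}(\hat\theta)|=\mathbb E\sum_{e\in\operatorname{pairs}(\hat\theta)}q_e\le\Big(pk\;\mathbb E\sum_eq_e^2\Big)^{1/2}=o(pk).$$

For the best matching $\pi$, put $x_j=(|G_j\cap\hat G_{\pi(j)}|-1)_+$. If $x_j>\kappa_j$, this intersection contains at least
$$x_j(x_j+1)-\kappa_j(\kappa_j+1)\ge(x_j-\kappa_j)^2$$
pairs of $D$. Therefore
$$\sum_j(x_j-\kappa_j)_+\le\big(m\,|D\cap\operatorname{pairs}(\hat\theta)|\big)^{1/2}=o_P(p).$$
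Since $p-m\ge p/2$, Eq. 15 gives $\operatorname{acc}(\hat\theta)\le A+o_P(1)$.

**The posterior draw attains the bound.** Let $B_j$ be a largest block of $\Pi_j$, and put $\beta_j=|B_j|-1$. Each element of $K_j$ shares its block with at most $\beta_j$ others. So $\nu_j\ge|K_j|(\kappa_j-\beta_j)_+$, which implies $\beta_j\ge\kappa_j-\sqrt{\nu_j}$. By Eq. 16 and Cauchy–Schwarz,
$$\sum_j\beta_j\ge\sum_j\kappa_j-o_P(p).$$

We must still handle several $B_j$ lying in one group of $\theta'$. The blocks of $\Pi_j$ other than $B_j$ hold at most
$$\kappa_j(\kappa_j+1)+\nu_j-\beta_j(\beta_j+1)\le\nu_j+2k\sqrt{\nu_j}$$
pairs. Thus, after one largest block is removed from each group of $\theta$, the remaining blocks of $\theta\wedge\theta'$ hold $o_P(pk)$ pairs. The pair $(\theta,\theta')$ is exchangeable, so the same holds with the groups of $\theta'$.

In each group of $\theta'$, keep only a largest $B_j$ that it contains. The discarded sets have $\sum\beta_j^2=o_P(pk)$, and hence $\sum\beta_j=o_P(p)$. The kept sets match distinct groups of $\theta$ to distinct groups of $\theta'$. By Eq. 15, $\operatorname{acc}(\theta')\ge A-o_P(1)$. ∎

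### A.5 Proof of Thm. 4.2

Since $g\to0$, Eq. 3 gives $k\gg\sqrt n$, and then $n\log n/k=O(g\sqrt n)$. Consequently
$$w\to\infty,\qquad w=o(\sqrt n),\qquad kw\gg n\log n.\tag{17}$$
Also $(nC-\log m)/\sqrt n=u+g\to u_\infty$, and Eq. 5 gives $A\to\Phi(u_\infty/\sqrt\rho)$. The central limit theorem applied to Eq. 7 shows that, for $i\in G_j$ and any deterministic $a=o(\sqrt n)$,
$$\mathbb P\big(\iota(X_i;Z_j)>\log m+a\big)=A+o(1).\tag{18}$$

**No estimator does better.** Let $\lambda(i)$ be the index of the parent of $i$. The labeling $\lambda$ is uniform among balanced labelings and independent of the revealed factors.

Call $i$ *weak* if $\iota(X_i;Z_{\lambda(i)})\le\log m-w$. By Eq. 18 and independence of the groups, $p(A+o_P(1))$ variables are not weak. It suffices to show, for each $\delta>0$, that whp fewer than $\delta p$ weak variables are placed correctly under any matching.

Order the estimated groups by their least elements, and fix one of the $m!$ ways to label them. This defines an estimated labeling $\hat\lambda$. Fix a set $S$ of $t\ge\delta p$ variables. Condition on the factors, the estimator's randomness, and the labels and data outside $S$.

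Then $\lambda_S$ is uniform over $t!/\prod_jt_j!$ arrangements, where the multiplicities $t_j\le k$ are fixed. This number is at least $(t/(ek))^t\ge(\delta m/e)^t$.

For each arrangement, on the event that all of $S$ is weak, the density of $X_S$ relative to $Q^{\otimes t}$ is at most $(me^{-w})^t$. The regions on which $\hat\lambda_S$ takes different values are disjoint. Hence
$$\mathbb P(\hat\lambda_S=\lambda_S\text{ and all of }S\text{ is weak})\le(e^{1-w}/\delta)^t .$$
A union bound over sets and matchings gives $2^p\,m!\,(e^{1-w}/\delta)^{\delta p}$. This tends to zero, because $\log m!\le(p/k)\log m=o(pw)$ by Eq. 17. Since $k\to\infty$, the accuracy is at most $A+o_P(1)$.

We now analyze Algorithm 1, conditionally on $\theta$. Fix $\delta>0$.

**The factors are separated.** The Chernoff bound gives $\mathbb P(\chi_n^2\le xn)\le(ex)^{n/2}$ for $0<x<1$. Also $m^2=(1+s)^ne^{O(\sqrt n)}$. The probability that some two factors lie within $4r_0$ is therefore at most
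$$m^2\Big(\frac{8e}{25(1+s)^2}\Big)^{n/2}\to0.$$

**Every candidate has few strays.** Call $i\in S(z)$ a *stray* if its parent is farther than $r_0$ from $z$. We show that whp no grid point has more than $\delta k$ strays.

Fix $z$, and let $q_j$ be the probability, given $Z_j$, that a specified member of $G_j$ is a stray. The $q_j$ are independent. Since $\mathbb E_Qe^{\iota(X;z)}=1$, Markov's inequality gives $\mathbb Eq_j\le e^{-w}/m$.

Put $v=\sqrt s(Z_j-z)$. A stray requires $|v|^2>sr_0^2$ and $|\xi_i+v|^2\le n+n^{2/3}$. The latter inequality implies
$$|\xi_i|^2\le n+n^{2/3}-|v|^2/2\qquad\text{or}\qquad2\xi_i\cdot v\le-|v|^2/2.$$
By Eq. 4 and the Gaussian tail bound, $q_j\le e^{-c_2n}$ for a constant $c_2>0$ and all large $n$.

Apply $e^x\le1+(e-1)x$ on $[0,1]$ to $x=e^{c_2n}q_j$. The exponential Markov inequality gives
$$\mathbb P\Big(\sum_jq_j\ge3e^{-w}\Big)\le\exp(-e^{c_2n-w}).$$
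Given factors outside this event, the number of strays is a sum of independent Bernoulli variables with total mean at most $3ke^{-w}$. Its moment generating function at $w$ is at most $e^{3k}$. So it exceeds $\delta k$ with probability at most $e^{3k-\delta kw}$.

By Eq. 17, both failure probabilities still tend to zero after multiplication by $(4n+1)^n$. This proves the claim.

**Good candidates exist.** If $|Z_j|\le2\sqrt n-1$, rounding gives a grid point $z_j$ within $1/2$ of $Z_j$. Put $N_j=|S(z_j)\cap G_j|$ in that case, and $N_j=0$ otherwise. The norm condition holds whp for each given $j$. For $i\in G_j$,
$$\iota(X_i;z_j)-\iota(X_i;Z_j)=\sqrt s\,\xi_i\cdot(z_j-Z_j)-\tfrac s2|z_j-Z_j|^2=O_P(1),$$
and $|X_i-\sqrt sz_j|^2=n+O_P(\sqrt n)$. Eq. 18 and independence of the groups give $\sum_jN_j=p(A+o_P(1))$.

**The greedy step finds them.** Assume the separation and stray bounds. Any point with $|S(z)|>\delta k$ lies within $r_0$ of exactly one factor, and we say it *belongs* to that factor. Selecting it deletes every grid point within $r_0$ of that factor, and none within $r_0$ of another.

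Suppose $N_j>\delta k$. Until a point belonging to $Z_j$ is selected, $z_j$ remains available. Each round until then selects a set of size at least $N_j$ whose point belongs to a new factor. There are $m$ rounds and $m$ factors, so some round selects a point $z$ belonging to $Z_j$, with $|S(z)|\ge N_j$. This set contains at least $N_j-\delta k$ members of $G_j$.

Members of $G_j$ that occur in earlier selected sets are strays there. Removing them costs at most $\delta p$ over all groups. Since $|S(z)|\le k+\delta k$, cutting a set to size $k$ costs at most $\delta k$. Groups with $N_j\le\delta k$ cost at most $\delta k$ each.

The output therefore matches at least $\sum_jN_j-3\delta p$ variables. As $m=o(p)$ and $\delta$ is arbitrary, its accuracy is at least $A-o_P(1)$. ∎

## B Derivation of the asymptotics

### B.1 Proof of Corollary 2.2

Stirling's formula gives $\log M=(p-m)\log m+O(p)$. The denominator of Eq. 1 is
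$$p\log(1+s)-m\log(1+ks)+O(k)=2(p-m)\big(J_k+O(1/m)\big).$$
Since $J_k\ge J_2>0$ and $p-m\ge p/2$, the ratio is $(1-\epsilon)n_0+O(1)$.

Next, $u=J_k(n-n_0)/\sqrt n$. In the three listed cases, respectively, $u\to-\infty$, $u$ is bounded above, and $u\to+\infty$. By the properties in Sec. A.1, $A$ then tends to zero, stays bounded away from one, and tends to one. Thm. 2.1 gives the conclusions. ∎

### B.2 Proof of Corollary 5.1

By Sec. A.1, $u_\alpha$ exists, is unique and bounded, and is continuous in $(g_0,\sigma)\in[0,\infty]\times[\rho/\sqrt2,\rho]$. Pass to a subsequence on which $g_0$ and $\sigma$ converge.

For fixed $\delta>0$, take
$$n=\big\lceil n_0+(u_\alpha\pm\delta)\sqrt{n_0}/J_k\big\rceil.$$
Then $u=u_\alpha\pm\delta+o(1)$ and $g/g_0\to1$. By Thm. 2.1 and strict monotonicity of $A$, the optimal expected accuracy is eventually above $\alpha$ for the plus sign and below $\alpha$ for the minus sign. Monotonicity in $n$ gives the expansion.

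Since $g_0\asymp\sqrt{\log m}\,\log k/k$, the three assumptions on $k/\ell$ imply, respectively, $g_0\to\infty$, $g_0\to0$, and $\liminf g_0>0$. Part (a) follows from Eq. 5. For the other parts we use the identity
$$n_0=\frac{\log m}C+\frac{g_0\sqrt{n_0}}C .$$

If $g_0$ has a finite limit, then $J_k\to C$, $\sigma^2\to\rho^2/2$, and
$$n^*(\alpha)=\frac{\log m}C+(u_\alpha+g_0)\sqrt{\frac{\log m}{C^3}}+o(\sqrt{\log m}).$$
When the limit is zero, Eq. 5 gives $u_\alpha\to\sqrt\rho\,\Phi^{-1}(\alpha)$. This proves (b). Thm. 4.2 gives the same argument for observed factors.

When the limit is positive and finite, removing the indicator from Eq. 2 strictly increases the expectation. In the limit,
$$\alpha<\Phi\big((u_\alpha+g_0)/\sqrt\rho\big),$$
which gives (c).

Finally, if $g_0\to\infty$, the identity for $n_0$ and the boundedness of $u_\alpha$ show that $(n^*(\alpha)-n_\infty(\alpha))/\sqrt{\log m}\to\infty$. This completes (c). ∎
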